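# The Exact Value of Imperfect Pre-trained Embeddings for Semi-supervised Phenotyping

Claude

*Autonomous unpublished manuscript*

## Abstract

Phenotyping from electronic health records (EHR) often relies on code embeddings trained on another population. We determine what such embeddings are worth in the Poisson-adapted latent factor mixture model of Wang et al. (2025). Records are sparse, and with $p$ codes the latent dimension may be as large as $p^{1-\epsilon}$. The true and the pre-trained embeddings are nonrandom arrays, subject only to normalization and a spread condition. For balanced classes we find the minimax classification and embedding errors up to $o(1)$. They depend on the two arrays only through their alignment matrix, and are given by the unique solution of a matrix equation. A fine-tuning algorithm comes arbitrarily close to these errors without knowing the model parameters or the alignment. In contrast, a method that retains only $o(p)$ bits from the cohort, as rescaling a frozen embedding does, pays a constant excess error. For other prevalences we give upper and lower bounds, which coincide under an explicit inequality in one variable.

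## 1 Introduction

### 1.1 Background

A patient record contains a small part of a large vocabulary of codes, and few records carry a reliable disease label. Pre-trained code embeddings are a common remedy for both difficulties. Wang et al. (2025) formalized their use in the Poisson-adapted latent factor mixture (PALM) model. Their SCORE algorithm takes the pre-trained embeddings as the loading matrix and refits only the distribution of the $q$ latent factors.

The theory of SCORE assumes that the external subspace is exactly right and that the counts are dense. Its authors close by suggesting that more than rescaling may be needed when the external and true structures differ. This leaves three questions. How accurately can patients be classified with a given imperfect embedding? Which features of the mismatch matter? Can rescaling repair it? We answer them for sparse records, whose length is comparable to the latent dimension.

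### 1.2 Related Work

Imperfect external embeddings have been studied at the level of convergence rates. Tang et al. (2026) constrain a latent space model by kernel functions of semantic embeddings. Huang et al. (2026) analyze a spectral transfer method that tolerates partial mismatch. Bing and Wegkamp (2023) give optimal rates for classification in linear factor models. These results do not identify the limiting error when patient embeddings cannot be estimated consistently.

Exact errors are known for Bayesian models of fixed rank (Deshpande et al., 2017; Miolane, 2017; Lelarge and Miolane, 2019). For Gaussian noise and product priors, they have been extended to slowly growing rank (Reeves, 2020; Barbier et al., 2024). Cavaliere et al. (2025) study our scaling, with the number of observations per vector proportional to the rank, by the non-rigorous replica method. Li and Schramm (2023) analyze spectral clustering in a related graph model, when the degree exceeds the dimension by logarithmic factors. All of these works draw the factors at random. We know of no exact minimax result for a given nonrandom embedding.

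Several of our tools are borrowed. Pairing a linear shrinkage rule with a least favorable Gaussian prior goes back to Pinsker (1980). Tracking an iteration by a Gaussian recursion is the state evolution of Bayati and Montanari (2011). Our cross-fitting is a form of the color coding used by Hopkins and Steurer (2017). The lower bound uses the pinning argument of Montanari (2008) and Coja-Oghlan et al. (2018).

### 1.3 Our Contribution

**An exact minimax risk.** Let $\Lambda$ be the within-class latent covariance and $B_Y$ the difference of the class means. For balanced classes, the minimax misclassification probability is
$$
\Phi(-\psi_*/2)+o(1),\qquad \psi_*^2=B_Y^\top(\Lambda+\Gamma_*^{-1})^{-1}B_Y ,
$$
where $\Phi$ is the standard normal distribution function and $\Gamma_*$ solves an explicit equation. The formula holds for every pre-trained array satisfying our regularity condition. The covariance, the class direction and the alignment need not be related in any way.

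**The cost of freezing.** We bound the error of every method that keeps a short summary of the cohort. Such methods cannot exploit the fact that unlabeled records improve the code embeddings. Their error can be close to that of guessing while the minimax error is small.

**An adaptive algorithm.** Cross-fitted fine-tuning approaches the minimax risk whenever the number of labels is much larger than $q$. Its final classifier has one weight per code.

## 2 Methods

### 2.1 Model Setup and Estimation Challenges

We write $\mathrm{av}$ and $\mathrm{var}$ for the empirical mean and variance over an index, and $\mathrm{av}_J$ for the mean over a set $J$. A patient has a label $Y\sim\mathrm{Bernoulli}(\pi)$, with standardized version $Y^\circ=(Y-\pi)/\sqrt{\pi(1-\pi)}$. The latent embedding is $\xi=\mu Y^\circ+W$, where $W\sim N(0,\Lambda)$ is independent of $Y$. Given $\xi$, the counts $X_1,\dots,X_p$ are independent, with
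$$
X_j\sim \mathrm{Poisson}\{\nu k_j(\xi)\},\qquad 
k_j(\xi)=\frac{\exp(v_j^\top\xi/\sqrt q)}{\mathbb E\exp(v_j^\top\xi/\sqrt q)} .\tag{1}
$$
This is the PALM model with loading rows $v_j/\sqrt q$ and $B_Y=\mu/\sqrt{\pi(1-\pi)}$. There are no covariates, and an offset gives each code the mean count $\nu$. Put $S=\Lambda+\mu\mu^\top$ and $\psi^2=B_Y^\top\Lambda^{-1}B_Y$.

The cohort has $N$ independent patients. Each label is observed independently with probability $n/N$. We write $o$ for the label when it is observed, and for a missing-value symbol otherwise. The goal is to predict $Y_0$ and $\xi_0$ from the counts $X_0$ of a new unlabeled patient.

The true loadings $v_j\in\mathbb R^q$ are unknown. We are given pre-trained vectors $\tilde v_j\in\mathbb R^q$, and both arrays are centered and whitened. Their *alignment* is $R\approx\mathrm{av}\,v_j\tilde v_j^\top$. Its singular values are the cosines of the principal angles between the two subspaces. Rotating the latent space does not change the law of the data, so we take $R$ symmetric with $0\preceq R\preceq I$. Put $\Delta=I-R^2$. The setting of SCORE is $R=I$.

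Two ratios describe the amount of data:
$$
\ell=\lim p\nu/q,\qquad \ell'=\lim N\nu/q .
$$
They are the numbers of counts per latent dimension for a patient and for a code.

### 2.2 A Gaussian Surrogate Experiment

For a $q\times q$ matrix $\Gamma\succeq0$, suppose that we observe $o$ and $h=\Gamma\xi+\Gamma^{1/2}Z$, with $Z$ standard normal. Define
$$
\Sigma=(\Lambda^{-1}+\Gamma)^{-1},\qquad \omega=\Sigma\Lambda^{-1}\mu,\qquad \chi=\mu^\top\Gamma\omega .
$$
Given $(h,Y)$, the vector $\xi$ is $N(\Sigma h+\omega Y^\circ,\Sigma)$. The statistic $\omega^\top h$ is sufficient for $Y$, and has law $N(\chi Y^\circ,\chi)$ given $Y$. The posterior mean of $\xi$ is therefore
$$
\eta_\Gamma(h,o)=\Sigma h+\omega\,\mathbb E[Y^\circ\mid\omega^\top h,o].
$$
Let $\mathcal A(\Gamma)=\mathbb E\,\eta_\Gamma\eta_\Gamma^\top$, computed with the label observed with probability $\alpha=\lim n/N$. For an unlabeled patient, let $\mathrm{Err}(\Gamma)$ be the Bayes misclassification probability, and let $\mathrm{MSE}(\Gamma)$ be the error covariance of the posterior mean. If $\pi=1/2$, then $\mathrm{Err}(\Gamma)=\Phi(-\sqrt\chi)$.

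There is a similar experiment for a code. If $v\sim N(R\tilde v,\Delta)$ is observed through $Hv+H^{1/2}Z$, its posterior covariance is
$$
\mathcal C(H)=\Delta^{1/2}(I+\Delta^{1/2}H\Delta^{1/2})^{-1}\Delta^{1/2}.
$$
Combining the two experiments gives the map
$$
\mathcal T(\Gamma)=\ell\,\big\{I-\mathcal C\big(\ell'\mathcal A(\Gamma)\big)\big\}.\tag{2}
$$
It is monotone in the semidefinite order, because a Gaussian experiment with less information can be simulated from one with more. Let $\underline\Gamma_t$ and $\overline\Gamma_t$ be its iterates from $\underline\Gamma_0=\ell R^2$ and $\overline\Gamma_0=\ell I$. The first sequence increases, the second decreases, and $\underline\Gamma_t\preceq\overline\Gamma_t$.

### 2.3 Estimation Strategy

Fix integers $T\ge0$ and $M>T+2$. Split the patients evenly into $M$ groups. Assign each code independently and uniformly to one of $M$ further groups.

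#### 2.3.1 Preliminary Estimator

Reserve two patient groups $I_1,I_2$, and fix two code groups $J_1,J_2$. Estimate $\nu$, $\pi$ and $\alpha$ by sample means in $I_1$. This also gives estimates of $\ell$ and $\ell'$.

Let $\mathsf X_{ab}$ be the block $I_a\times J_b$ of the count matrix, with its rows and columns centered, multiplied by $\sqrt q/(\hat\nu\sqrt{|I_a||J_b|})$. Let $\mathsf V_b$ have rows $\tilde v_j^\top/\sqrt{|J_b|}$ for $j\in J_b$. Put
$$
\hat S_1=\mathsf V_2^\top\mathsf X_{12}^\top\mathsf X_{11}\mathsf V_1,\qquad 
\hat S_2=\mathsf V_1^\top\mathsf X_{21}^\top\mathsf X_{22}\mathsf X_{12}^\top\mathsf X_{11}\mathsf V_1 .
$$
Let $\hat u$ be the mean of $\hat Y_i^\circ\frac{\sqrt q}{p\hat\nu}\sum_jX_{ij}(\tilde v_j-\mathrm{av}\,\tilde v)$ over the labeled patients in $I_1$, where $\hat Y_i^\circ$ is standardized with $\hat\pi$. These three quantities estimate $RSR$, $RS^2R$ and $R\mu$. We set
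$$
\hat R=(\hat S_1\hat S_2^{-1}\hat S_1)^{1/2},\qquad \hat\mu=\hat R^{-1}\hat u,\qquad \hat\Lambda=\hat R^{-1}\hat S_1\hat R^{-1}-\hat\mu\hat\mu^\top .
$$
Each estimated $q\times q$ matrix is symmetrized before use. Its eigenvalues are then clipped to a fixed positive interval containing the spectrum of its target. For $\hat R$, the upper endpoint is $1$.

#### 2.3.2 Cross-fitted Fine-tuning

All parameters in this subsection and the next are replaced by their estimates. Put $\beta=1-(T+2)/M$, and define
$$
\Gamma_0=\beta\ell R^2,\qquad H_t=\beta\ell'\mathcal A(\Gamma_t),\qquad \Gamma_{t+1}=\beta\ell\{I-\mathcal C(H_t)\}.
$$
We compute code embeddings $f_j^{t,\mathcal E}$ and patient embeddings $g_i^{t,\mathcal E}$ that use no data from the groups in a set $\mathcal E$. Start from $f_j^{0,\mathcal E}=R\tilde v_j$. Each sum over groups below runs over the first $\beta M$ groups of the relevant kind outside $\mathcal E$.

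**Patient step.** For $i$ in group $I$, write $f=f^{t,\mathcal E\cup\{I\}}$ and set
$$
h_i=\frac1{\sqrt q}\sum_J\sum_{j\in J}X_{ij}(f_j-\mathrm{av}_Jf),\qquad g_i^{t,\mathcal E}=\eta_{\Gamma_t}(h_i,o_i).\tag{3}
$$

**Code step.** For $j$ in group $J$, write $g=g^{t,\mathcal E\cup\{J\}}$ and set
$$
z_j=\frac1{\sqrt q}\sum_I\sum_{i\in I}X_{ij}(g_i-\mathrm{av}_Ig),\qquad 
f_j^{t+1,\mathcal E}=R\tilde v_j+\mathcal C(H_t)\,(z_j-\mathrm{av}_Jz-H_tR\tilde v_j).\tag{4}
$$
The fine-tuned embeddings are $f^{T,\{I_1,I_2\}}$. Computing them never excludes more than $T+2$ groups of either kind.

### 2.4 Phenotyping and Embedding for Future Subjects

For a new patient, compute $h_0$ as in (3) from the fine-tuned embeddings. Return $\hat\xi_0=\eta_{\Gamma_T}(h_0,\text{missing})$, together with the Bayes classifier $\hat Y$ of the surrogate experiment. This classifier thresholds $\omega^\top h_0$, so it is linear in the counts.

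## 3 Theoretical Analysis

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Limits are taken as $q\to\infty$, and $K$ and $\rho$ are fixed positive constants. An array $(v_j)$ is *$(K,\delta)$-regular* if
$$
\max_j|v_j|^2\le Kq,\qquad |\mathrm{av}\,v_j|\le\delta,\qquad \|\mathrm{av}\,v_jv_j^\top-I\|\le\delta,\tag{R1}
$$
$$
\mathrm{var}(v_j^\top Av_j)\le\delta q\|A\|_F^2\quad\text{for every symmetric }A.\tag{R2}
$$

**Assumption 1.** We have $p^\epsilon\le q\le p^{1-\epsilon}$ for some $\epsilon>0$. The limits $\ell,\ell'\in(0,\infty)$ and $\alpha\in[0,1]$ exist. The values $\pi\in(0,1)$ and $\psi\in(0,K]$ are fixed, and $K^{-1}I\preceq\Lambda\preceq KI$.

**Assumption 2.** The pre-trained array $(\tilde v_j)$ is $(K,o(1))$-regular.

**Remark 1.** Condition (R1) corresponds to the orthonormality and incoherence conditions of Wang et al. (2025), with centering added. It already implies (R2) with a constant in place of $\delta$. Thus (R2) asks for any improvement on the trivial bound. Gaussian arrays satisfy it (Lemma A.2).

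Some such condition is needed. Let the rows be $\pm\sqrt q$ times the coordinate vectors, equally repeated, and let $R=\Lambda=I$. A coordinate of $\xi$ orthogonal to $\mu$ is then observed through two Poisson counts with bounded means. Its posterior is not Gaussian, so the Bayesian Cramér–Rao inequality is strict. Its error exceeds the value $1/(1+\ell)$ given by our formula.

Let $\mathcal V_\delta$ be the set of $(2K+4,\delta)$-regular arrays with $\|\mathrm{av}\,v_j\tilde v_j^\top-R\|\le\delta$. For a unit vector $c$, which may depend on $q$, define
$$
\mathcal R_Y=\inf_{\hat Y}\sup_{\mathcal V_\delta}\Pr(\hat Y\ne Y_0),\qquad 
\mathcal R_c=\inf_{\hat d}\sup_{\mathcal V_\delta}\mathbb E(\hat d-c^\top\xi_0)^2 .
$$
The infima are over all procedures, including those that know every parameter except $(v_j)$.

**Theorem 1 (Lower bound).** *Under Assumptions 1 and 2, there is a sequence $\delta^0\to0$ such that, for $\delta\ge\delta^0$ and every fixed $t$,*
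$$
\mathcal R_Y\ge\mathrm{Err}(\overline\Gamma_t)-o(1),\qquad \mathcal R_c\ge c^\top\mathrm{MSE}(\overline\Gamma_t)c-o(1).
$$
*For procedures that use the cohort only through a statistic with $e^{o(p)}$ possible values, these bounds hold with $\ell R^2$ in place of $\overline\Gamma_t$.*

**Theorem 2 (Adaptive upper bound).** *Suppose also that $R\succeq\rho I$ and $n/q\to\infty$. For every $T$ and $\varepsilon>0$ there is an $M$ with the following property. For any $\delta\to0$, uniformly over $\mathcal V_\delta$, the procedure of Section 2 satisfies*
$$
\Pr(\hat Y\ne Y_0)\le\mathrm{Err}(\underline\Gamma_T)+\varepsilon+o(1),\qquad 
\mathbb E(\hat d-c^\top\xi_0)^2\le c^\top\mathrm{MSE}(\underline\Gamma_T)c+\varepsilon+o(1).
$$
*Here $\hat d$ is $c^\top\hat\xi_0$ clipped to a large fixed interval. Besides the data and $(T,M)$, the procedure uses only $K$ and $\rho$. It takes $O_P(Nq^2)$ operations.*

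It remains to show that the two recursions meet. Put $r=\mu^\top S^{-1}\mu$, which depends only on $\pi$ and $\psi$. Let $\zeta=\sqrt r\,Y^\circ+\sqrt{1-r}\,Z$. Let $m_\zeta(z)$ be the minimum mean squared error of $\zeta$ given $o$ and $\sqrt z\,\zeta+Z'$, where $Z,Z'$ are independent standard normals. Put $D(z)=1-(1+z)m_\zeta(z)\ge0$, and consider the condition
$$
z\mapsto\frac{1+\sqrt{D(z)}}{1+z}\quad\text{is strictly decreasing on }[0,\infty).\tag{U}
$$
It involves only $\pi$, $\psi$ and $\alpha$.

**Lemma 1 (Convergence of the recursion).** *Condition (U) holds whenever $\pi=1/2$. Suppose that (U) holds, and that either $R\succeq\rho I$, or $R=0$ and $\sup_q\ell\ell'\|S\|^2<1$. Then $\mathcal T$ has a unique fixed point $\Gamma_*$, and $\|\overline\Gamma_t-\underline\Gamma_t\|\to0$ as $t\to\infty$, uniformly in $q$.*

**Theorem 3 (Exact minimax risk).** *Let Assumptions 1 and 2 hold, with $R\succeq\rho I$, $n/q\to\infty$ and $\delta^0\le\delta\to0$. If $\pi=1/2$, or more generally if (U) holds, then*
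$$
\mathcal R_Y=\mathrm{Err}(\Gamma_*)+o(1),\qquad \mathcal R_c=c^\top\mathrm{MSE}(\Gamma_*)c+o(1).
$$
*Cross-fitted fine-tuning attains both values to within any fixed $\varepsilon>0$.*

The corollaries below assume the first sentence of Theorem 3. They do not assume (U).

**Corollary 1 (Freezing is suboptimal).** *Suppose that $\sup_q\|R\|<1$. Every procedure that retains $o(p)$ bits from the cohort has worst-case misclassification probability at least $\mathcal R_Y+c_0-o(1)$, for a constant $c_0>0$.*

The fitted SCORE rule depends on the cohort through $O(q^2)$ numbers. Suppose that they are stored to $O(\log p)$ digits and that $q\le p^{1/2-\epsilon}$, as in the theory of Wang et al. (2025). Then Corollary 1 applies, whatever method is used to fit them. On the other hand, one refitted weight per code is enough for optimality.

The solution is more explicit when $R=\rho I$ with $\rho<1$. Let $b(\lambda)$ be the unique root in $(\rho^2,1)$ of
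$$
\frac1{1-b}=\frac1{1-\rho^2}+\frac{\ell\ell'\lambda^2b}{1+\ell\lambda b}.\tag{5}
$$

**Corollary 2 (Equal principal angles).** *Let $R=\rho I$ with $0<\rho<1$.*

*(i) For every prevalence, the minimax value of $q^{-1}\mathbb E|\hat\xi_0-\xi_0|^2$ is*
$$
\frac1q\sum_{k=1}^q\frac{\lambda_k}{1+\ell\lambda_kb(\lambda_k)}+o(1),
$$
*where $\lambda_1,\dots,\lambda_q$ are the eigenvalues of $\Lambda$.*

*(ii) Let $\Lambda=I$, $\pi=1/2$ and $\alpha=0$. As $\rho\downarrow0$, the limiting minimax misclassification probability tends to $1/2$ if $\ell\ell'(1+\psi^2/4)^2<1$. It stays bounded away from $1/2$ if $\ell\ell'(1+\psi^2/4)^2>1$.*

With mean record length $L=p\nu$, the threshold in (ii) is $NL^2(1+\psi^2/4)^2=pq^2$. Below it, weak embeddings are nearly useless. Above it, arbitrarily weak embeddings suffice after fine-tuning, while the error of frozen ones tends to $1/2$.

For example, take $\Lambda=I$, $\pi=1/2$, $\psi=4$, $\ell=\ell'=1$ and $\rho^2=0.1$. Frozen methods have limiting worst-case error at least $27.3\%$. By (E.1) below, fine-tuning achieves at most $9.2\%$. Perfect embeddings would give $7.9\%$.

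## 4 Discussion

In sparse records, unlabeled patients improve the code embeddings as well as the estimates of the mixture parameters. Equation (2) measures this gain exactly. A frozen embedding forgoes it.

The results have limits. When (U) fails, Theorems 1 and 2 may leave a gap, and we do not determine the minimax classification error in that case. We have assumed equal code frequencies and omitted covariates. The running time has a constant that grows exponentially in $T$, because of the nested cross-fitting. We have not shown that the iteration remains optimal without it.

## Appendix A. Two Properties of Regular Arrays

Below, $C$ is a constant, $\|\cdot\|_m$ is the $L^m$ norm, and $\|f\|_{\rm av}^2=\mathrm{av}f_j^2$. For an array that is regular with $\delta\to0$, every moment of $k_j$ is bounded uniformly in $j$. Taking $A=cc^\top$ in (R2) gives
$$
\sup_{|c|\le1}\mathrm{av}(c^\top v_j)^4=o(q).\tag{A.1}
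$$

**Lemma A.1.** *Let $r_j=\sqrt q(k_j-1)-v_j^\top\xi$. Uniformly in $f\in\mathbb R^p$,*
$$
\|\mathrm{av}f_jr_j\|_2\le o(1)\|f\|_{\rm av}+C|\mathrm{av}f|,\qquad \|\mathrm{av}f_j(k_j-1)\|_2\le C\|f\|_{\rm av}/\sqrt q .\tag{A.2}
$$

*Proof.* For a $p\times p$ matrix $B\succeq0$, write $B[f]=qp^{-2}f^\top Bf$. Let $\circ$ be the entrywise product. If $B'=\sum_mw_mw_m^\top$, then $(B\circ B')[f]=\sum_mB[f\circ w_m]$. So a bound $B[f]\le\gamma\|f\|_{\rm av}^2+\gamma'(\mathrm{av}f)^2$, valid for all $f$, implies
$$
(B\circ B')[f]\le\gamma\max_jB'_{jj}\,\|f\|_{\rm av}^2+\gamma'B'[f]/q.\tag{A.3}
$$
Let $\Omega_{jl}=v_j^\top\Lambda v_l/q$. By (R1), $\Omega[f]\le C\|f\|^2_{\rm av}$ and $\Omega_{jj}\le C$. Hence $\Omega^{\circ m}[f]\le C^m\|f\|_{\rm av}^2$.

Put $\kappa_j=\exp(v_j^\top W/\sqrt q-\Omega_{jj}/2)$. Then $\mathbb E\kappa_j\kappa_l=e^{\Omega_{jl}}$, and summing the exponential series gives
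$$
q\,\|\mathrm{av}f_j(\kappa_j-1)\|_2^2\le C\|f\|_{\rm av}^2.\tag{A.4}
$$
This step uses only upper bounds on $\max_j|v_j|^2/q$ and $\|\mathrm{av}\,v_jv_j^\top\|$.

Since $Y$ is binary, $k_j=(1+a_jY^\circ)\kappa_j$ for some $a_j$. With the bounded numbers $b_j=v_j^\top\mu/\sqrt q$, we have $|a_j-b_j|\le Cb_j^2$. Also $q\,\mathrm{av}\,b_j^4\to0$ by (A.1). Decompose
$$
r_j/\sqrt q=(\kappa_j-1-v_j^\top W/\sqrt q)+(a_j-b_j)Y^\circ+a_jY^\circ(\kappa_j-1).
$$
We bound the contribution of each term to $\|\mathrm{av}f_jr_j\|_2^2$.

The first term has Gram matrix $\Omega^{\circ2}/2+\Omega^{\circ2}\circ B'$, where $B'=\sum_{m\ge1}\Omega^{\circ m}/(m+2)!$. By duality and (R2),
$$
\Omega^{\circ2}[f]\le Cq^{-1}\|\mathrm{av}f_jv_jv_j^\top\|_F^2\le C\delta\|f\|_{\rm av}^2+C(\mathrm{av}f)^2 .
$$
By (A.3), its contribution is at most $C(\delta+q^{-1})\|f\|_{\rm av}^2+C(\mathrm{av}f)^2$.

The second term contributes at most $C\|f\|_{\rm av}^2\,q\,\mathrm{av}\,b_j^4$.

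For the third term, the indices with $|b_j|\le\varepsilon$ contribute at most $C\varepsilon^2\|f\|_{\rm av}^2$, by (A.4). The other indices contribute at most $C\|f\|_{\rm av}^2\,q\,\mathrm{av}\,b_j^4/\varepsilon^4$, by the triangle and Cauchy–Schwarz inequalities. Letting $\varepsilon\to0$ slowly proves the first bound in (A.2). The second follows from it and (R1). ∎

**Lemma A.2.** *Let $v_j=R\tilde v_j+\Delta^{1/2}Z_j$, with independent $Z_j\sim N(0,I)$. For some $\delta^0\to0$, this array lies in $\mathcal V_{\delta^0}$ with probability tending to one.*

*Proof.* Standard Gaussian bounds give $\max_j|Z_j|^2\le2q$ with high probability. They also show that $|\mathrm{av}Z_j|$, $\|\mathrm{av}Z_jZ_j^\top-I\|$ and $\|\mathrm{av}Z_j\tilde v_j^\top\|$ are $O_P(\sqrt{q/p})$. This proves (R1) and the alignment condition.

For (R2), expand $v_j^\top Av_j$ into three terms. Assumption 2 handles the term quadratic in $\tilde v_j$. For independent random vectors $w_j\in\mathbb R^{q^2}$, Tropp (2016) gives
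$$
\mathbb E\|\mathrm{av}\,w_jw_j^\top\|\le2\|\mathrm{av}\,\mathbb Ew_jw_j^\top\|+Cp^{-1}\log q\;\mathbb E\max_j|w_j|^2 .
$$
Apply this to $\tilde v_j\otimes Z_j$ and to $\mathrm{vec}(Z_jZ_j^\top-I)$. In both cases the bound is $O(1+q^2\log q/p)=o(q)$, which handles the other two terms. ∎

## Appendix B. Proof of Theorem 2

Fix any sequence of arrays in $\mathcal V_\delta$. Put $w_j=(1,v_j^\top,\tilde v_j^\top)^\top$. By the matrix Bernstein inequality and $q\log q=o(p)$, each code group satisfies
$$
|J|/p\to1/M,\qquad \|\mathrm{av}_Jw_jw_j^\top-\mathrm{av}\,w_jw_j^\top\|\to0\tag{B.1}
$$
in probability. We condition on the grouping. The dimension $d$ below is fixed.

**Lemma B.1.** *Let $f_j\in\mathbb R^d$ be nonrandom, with $\mathrm{av}f_j=0$, $\mathrm{av}|f_j|^2=O(1)$ and $\mathrm{av}|f_j|^4=o(q)$. Put $h=q^{-1/2}\sum_jX_jf_j$. Then $\mathbb E|h|^4=O(1)$. There is also a coupling with a standard normal $Z$, independent of $(\xi,Y,o)$, for which*
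$$
\mathbb E\big|h-\ell(\mathrm{av}f_jv_j^\top)\xi-(\ell\,\mathrm{av}f_jf_j^\top)^{1/2}Z\big|^2\to0 .
$$

*Proof.* Up to a factor $1+o(1)$, the conditional mean of $h$ given $\xi$ is $\ell\sqrt q\,\mathrm{av}f_j(k_j-1)$. By (A.2), it is within $o(1)$ of $\ell(\mathrm{av}f_jv_j^\top)\xi$ in $L^2$.

The conditional covariance is asymptotically $\ell\,\mathrm{av}\,k_jf_jf_j^\top$. By (A.2) and $\mathrm{av}|f_j|^4=o(q)$, it is within $o(1)$ of $\ell\,\mathrm{av}f_jf_j^\top$ in $L^2$.

The centered part of $h$ is a compensated Poisson sum. Its Lévy measure has fourth moment $O(q^{-1})\,\mathrm{av}\,k_j|f_j|^4$, whose expectation tends to zero. The conditional central limit theorem follows. Together with the convergence of the covariance, it gives convergence in quadratic Wasserstein distance, and hence the coupling.

The same estimates bound the fourth moment of the centered part. Each coordinate of the conditional mean has a gradient in $\xi$ of squared norm at most $C\,\mathrm{av}|f_j|^2k_j^2$, which is bounded in $L^2$. The Gaussian Poincaré inequality in $L^4$, applied given $Y$, then bounds the fourth moment of the conditional mean. ∎

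**Lemma B.2.** *Fix a code group $J$ and a collection of patient groups. Suppose that for each group $I$, given a $\sigma$-field $\mathcal F_I$, the pairs $(\xi_i,g_i)_{i\in I}$ are i.i.d. Suppose that $\xi_i$ has its model law, $g_i\in\mathbb R^d$, and $\mathbb E[|g_i|^4\mid\mathcal F_I]=O_P(1)$. Suppose also that, given all these pairs, the counts of these patients in the columns $J$ are independent and follow (1). Define $z_j$ by (4), and put*
$$
U=\frac{\ell'}M\sum_I\mathrm{Cov}(g_i,\xi_i\mid\mathcal F_I),\qquad U'=\frac{\ell'}M\sum_I\mathrm{Cov}(g_i\mid\mathcal F_I).
$$
*Then $z_j-\mathrm{av}_Jz=Uv_j+\varepsilon_j$, where*
$$
\mathrm{av}_J\varepsilon_j\varepsilon_j^\top=U'+o_P(1),\qquad \|\mathrm{av}_J\varepsilon_jw_j^\top\|=o_P(1),\qquad \mathrm{av}_J|\varepsilon_j|^4=o_P(q).
$$

*Proof.* Write $k_{ij}=k_j(\xi_i)$ and $\check g_i=g_i-\mathrm{av}_Ig$. Since $N\asymp p$, Chebyshev's inequality and a union bound give $\max_j\mathrm{av}_Ik_{ij}^2=O_P(1)$. Gaussian tails give $\max_{i,j}k_{ij}=o_P(q)$.

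Split $z_j=m_j+e_j$, where $m_j$ is its mean given all the pairs. Group $I$ contributes $\{\ell'/M+o(1)\}\sqrt q\,\mathrm{av}_Ik_{ij}\check g_i$ to $m_j$. The quantity $\sqrt q\,\mathrm{av}_Ik_{ij}\check g_i$ is within $O_P(\sqrt{q/N})$, in mean square, of
$$
\sqrt q\,\mathrm{Cov}(g_i,k_{ij}\mid\mathcal F_I)=\mathrm{Cov}(g_i,\xi_i\mid\mathcal F_I)v_j+\mathbb E[g_ir_j(\xi_i)\mid\mathcal F_I].
$$
Apply (A.2) to centered arrays supported on $J$. By duality, the last term has empirical variance $o_P(1)$ over $J$. Thus $m_j-\mathrm{av}_Jm-Uv_j$ has mean square $o_P(1)$. Its maximum is $O_P(\sqrt q)$ by Cauchy–Schwarz, so its mean fourth power is $o_P(q)$.

Given the pairs, the $e_j$ are independent and centered. Their average covariance is
$$
\{\ell'/M+o(1)\}\sum_I\mathrm{av}_I\big[(\mathrm{av}_Jk_{ij})\,\check g_i\check g_i^\top\big]=U'+o_P(1),
$$
because $\|\mathrm{av}_Jk_j-1\|_2\to0$ by (A.2). Their conditional fourth moments are at most
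$$
C\sum_I\big\{(\mathrm{av}_Ik_{ij}|\check g_i|^2)^2+q^{-1}\mathrm{av}_Ik_{ij}|\check g_i|^4\big\}=O_P(1),
$$
uniformly in $j$. Chebyshev's inequality now gives $\mathrm{av}_Je_je_j^\top=U'+o_P(1)$ and $\|\mathrm{av}_Je_jw_j^\top\|=O_P(\sqrt{q/p})$. Combining the two parts proves the lemma. ∎

**The preliminary estimator.** Call $\hat A$ *consistent* for $A$ if $|(\hat A-A)c|=o_P(1)$ for every nonrandom sequence of unit vectors $c$. The scalar estimates are consistent, and $\hat\nu/\nu\to1$ in probability.

Consider a scalar array $\phi$ on one code group. Suppose that it meets the moment conditions of Lemma B.1 and has $\mathrm{av}_Jv_j\phi_j=u+o_P(1)$. Propagate it through an independent patient group to a different code group, with the normalization of $\mathsf X_{ab}$. By Lemmas B.1 and B.2, the result is $v_j^\top Su+\varepsilon_j$, which again meets the moment conditions. Its averages against $v_j$ and $\tilde v_j$ are $Su+o_P(1)$ and $RSu+o_P(1)$.

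Start from $\phi_j=c^\top\tilde v_j$, for which $u=Rc$. This shows that $\hat S_1$ and $\hat S_2$ are consistent for $RSR$ and $RS^2R$. Their transposes are the same constructions in reverse order, so they too are consistent.

With the true $\nu$ and $\pi$, the summands of $\hat u$ are i.i.d. By (A.2), their mean is $R\mu+o(1)$ and their second moment is $O(q)$. The same second-moment bound controls the effect of estimating $\pi$. Since $n/q\to\infty$, we get $|\hat u-R\mu|=o_P(1)$.

For symmetric matrices with bounded targets, consistency passes to resolvents by the resolvent identity. It then passes to bounded continuous functions by Stone–Weierstrass and a cutoff, so clipping preserves it. Sums and products of bounded consistent matrices are consistent. Finally, $RSR\,(RS^2R)^{-1}RSR=R^2$. Hence every matrix used in Section 2.3.2 is consistent, and every vector converges in norm.

**The iteration.** Call a $d\times q$ matrix $\hat P$ *admissible* if it depends only on the reserved patients and $\|\hat P-P\|=o_P(1)$ for a bounded nonrandom $P$. Right multiplication by the estimated matrices preserves admissibility.

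Let $\Gamma_t$ and $H_t$ now denote the values at the true parameters, and put $B_t=\Gamma_t/(\beta\ell)$. We claim that for every admissible $\hat P$, the array $\phi_j=\hat Pf_j^{t,\mathcal E}$ satisfies, in each code group,
$$
\begin{gathered}
\mathrm{av}_J\phi_j=o_P(1),\qquad \mathrm{av}_J\phi_jv_j^\top=PB_t+o_P(1),\\
\mathrm{av}_J\phi_j\phi_j^\top=PB_tP^\top+o_P(1),\qquad \mathrm{av}_J|\phi_j|^4=o_P(q).
\end{gathered}\tag{B.2}
$$
Only boundedly many sets $\mathcal E$ occur. For $t=0$, the claim follows from (B.1) and (A.1).

Assume it at step $t$. Let $\mathcal F_I$ contain the data of all patients outside $I$. The code embeddings used for group $I$ are $\mathcal F_I$-measurable. Lemma B.1 therefore couples any admissible projection of $h_i$, in conditional $L^2$, to the same projection of the surrogate observation with matrix $\Gamma_t$.

The vector $\hat Pg_i$ is a Lipschitz function of $d+1$ such projections. In the surrogate experiment, $\mathbb E\eta=0$ and $\mathbb E\eta\xi^\top=\mathbb E\eta\eta^\top=\mathcal A(\Gamma_t)$. Hence, given $\mathcal F_I$,
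$$
\mathrm{Cov}(\hat Pg_i,\xi_i)=P\mathcal A(\Gamma_t)+o_P(1),\qquad \mathrm{Cov}(\hat Pg_i)=P\mathcal A(\Gamma_t)P^\top+o_P(1),
$$
and the fourth moments are $O_P(1)$.

The patient embeddings in (4) use no count from the columns $J$, so Lemma B.2 applies. Write $H=H_t$ and $\mathcal C=\mathcal C(H)$. Up to an error with mean square $o_P(1)$ and mean fourth power $o_P(q)$,
$$
\hat Pf_j^{t+1,\mathcal E}=PR\tilde v_j+P\mathcal CH(v_j-R\tilde v_j)+\varepsilon_j .
$$
Here $\varepsilon_j$ has empirical covariance $P\mathcal CH\mathcal CP^\top+o_P(1)$ and is asymptotically orthogonal to $w_j$.

By (B.1), the array $v_j-R\tilde v_j$ has empirical covariance $\Delta+o(1)$ and is asymptotically orthogonal to $\tilde v_j$. The identities $\mathcal C(I+H\Delta)=\Delta=(I+\Delta H)\mathcal C$ give
$$
R^2+\mathcal CH\Delta=R^2+\mathcal C(H\Delta H+H)\mathcal C=I-\mathcal C=B_{t+1}.
$$
This proves (B.2) at step $t+1$.

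Finally, apply Lemma B.1 to the new patient. Since $R\succeq\rho I$, the value $\chi$ is bounded away from zero, so the limiting test statistic has a bounded density. The conditional risks given the cohort are thus $\mathrm{Err}(\Gamma_T)+o_P(1)$ and $c^\top\mathrm{MSE}(\Gamma_T)c+o_P(1)$.

Clipping at a large constant costs arbitrarily little and makes the conditional squared risk bounded. We may therefore take expectations. As $M\to\infty$, we have $\Gamma_T\to\underline\Gamma_T$ uniformly in $q$, since each step of (2) is uniformly continuous on bounded sets.

The count matrix has $O_P(Nq)$ nonzero entries. The algorithm makes boundedly many passes over them with vectors of length $q$, which gives the stated cost. ∎

## Appendix C. Proof of Theorem 1

We use the prior of Lemma A.2. It lies in $\mathcal V_{\delta^0}$ with probability tending to one, so it suffices to bound Bayes risks for bounded losses. Squared error is treated by truncation. In the surrogate experiments, the posterior of a unit projection is a mixture of at most two Gaussians, with bounded variance and separation. The Bayes risk for truncated squared error therefore tends uniformly to the untruncated one as the truncation level grows.

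Call patients and codes *vertices*. A vertex has a latent vector $x$, equal to $\xi_i$ or $v_j$. It has side information $o$, which for a code is its index.

Fix a nonrandom subspace $\mathcal D\ni\mu$ of bounded dimension, to be chosen below. Write $x=s+x^\perp$ with $s\in\mathcal D$ and $x^\perp\perp\mathcal D$. We reveal $x^\perp$ for every vertex. To *pin* a vertex is to reveal its $s$ as well.

A *root* is a fresh patient, or a fresh code whose index is uniform on $\{1,\dots,p\}$. It comes with counts against all vertices $b$ of the opposite kind. Let $\mathcal G$ be a $\sigma$-field, unrelated to the roots, that contains the revealed data of those vertices. Put
$$
\hat s_b=\mathbb E[s_b\mid\mathcal G],\qquad Q=\mathrm{av}\,\hat s_b\hat s_b^\top .
$$
Let $\ell_*=\ell$ for patient roots and $\ell_*=\ell'$ for code roots.

**Lemma C.1.** *Let $\Gamma\succeq0$ be bounded and nonrandom. Let $\mathcal U,\mathcal U'\subset\mathcal D$ be subspaces with*
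$$
\Sigma\,\mathcal U+\mathrm{span}(\omega)\subset\mathcal U'\ \text{ for patient roots},\qquad \mathcal C(\Gamma)\,\mathcal U\subset\mathcal U'\ \text{ for code roots}.\tag{C.1}
$$
*Suppose that $\ell_*Q\preceq\Gamma+o_P(1)I$ on $\mathcal U'$, even after pinning any set of at most $\sqrt p$ further opposite vertices. Consider a bounded loss that depends on a root through $c^\top x$, with $c\in\mathcal U$, and through its label if it has one. Let $\varrho$ be the Bayes risk of this loss given $o$ and $\Gamma x+\Gamma^{1/2}Z$.*

*Then any decision for one root has expected loss at least $\varrho-o(1)$. For a fixed number $k$ of roots, any decisions have average loss at least $\varrho-e_k-o_P(1)$, where $\mathbb Ee_k^2\le C/k$.*

*Proof.* **Step 1: pinning.** Pin independent uniform opposite vertices, one at a time. Each $\hat s_b$ is then a martingale, and $\mathrm{av}\,\mathbb E|s_b|^2\le C$. So at some step before $\sqrt p$, the average mean squared increment is at most $C/\sqrt p$.

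Let $C_{bb'}=\mathrm{Cov}(s_b,s_{b'}\mid\mathcal G)$ at that step. It is also the conditional covariance of $s_b$ with the increment of $\hat s_{b'}$ caused by pinning $b$. Cauchy–Schwarz gives $\mathrm{av}_{b,b'}\mathbb E\|C_{bb'}\|\le Cp^{-1/4}$. Fix pin positions for which this holds, and add the pins to $\mathcal G$. All moments of $s_b-\hat s_b$ are bounded, so also $\mathrm{av}_{b,b'}\mathbb E\|C_{bb'}\|^2\to0$.

Let $s^1,s^2$ be independent posterior draws of the array $(s_b)$. Then
$$
\mathrm{av}\,s_b^1s_b^{2\top}=Q+o_P(1),\qquad \mathrm{av}\,s_b^1\hat s_b^\top=Q+o_P(1).\tag{C.2}
$$
Indeed, the conditional mean squared errors are at most $C\,\mathrm{av}_{b,b'}(\|C_{bb'}\||\hat s_b||\hat s_{b'}|+\|C_{bb'}\|^2)$, which is $o_P(1)$ by Cauchy–Schwarz.

By (A.1) and Jensen's inequality, each of the arrays $s^1,s^2,\hat s$ satisfies
$$
\mathrm{av}|s_b|^2=O_P(1),\qquad \mathrm{av}|s_b|^4=o_P(q),\qquad \max_b|s_b|=O_P(\sqrt q).\tag{C.3}
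$$
If the opposite vertices are patients, all empirical moments are $O_P(1)$.

**Step 2: the revealed coordinates.** For a root $a$ and an opposite vertex $b$, let $v$ be the latent vector of the code among them. Define the known weight
$$
w_{ab}=\exp\{x_a^{\perp\top}x_b^\perp/\sqrt q-v^{\perp\top}\Lambda v^\perp/(2q)\}.
$$
The true intensity is $\nu w_{ab}\exp\{s_a^\top s_b/\sqrt q+O(|P'v|^2/q)\}$, where $P'$ projects onto $\mathcal D+\Lambda\mathcal D$.

We may drop the last term of the exponent in the counts of the roots. The squared Hellinger distance this incurs is $O_P(q^{-1})\,\mathrm{av}_bw_{ab}|P'v|^4=o_P(1)$. For a patient root, this follows from $\mathbb E_{\rm root}w_{ab}=1$ and (A.1). For a code root, it follows from $|P'v|=O_P(1)$.

Next, let $F_b$ be an entry of $s_bs_b'^\top$, where $s,s'$ are among $s^1,s^2,\hat s$. This array is independent of the root. We claim that
$$
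\mathrm{av}_b(w_{ab}-1)F_b=o_P(1),\qquad \mathrm{av}_bw_{ab}|s_b|^3=o_P(\sqrt q).\tag{C.4}
$$
For a patient root, the first bound follows from (A.4) applied to $(v_j^\perp)$, since $\mathrm{av}F_b^2=o_P(q)$. The second follows from $\mathbb E_{\rm root}w_{ab}=1$ and (C.3).

For a code root, the second bound follows from Cauchy–Schwarz. For the first, put $G_{bb'}=\mathbb E_{\rm root}(w_{ab}-1)(w_{ab'}-1)$. The mean square over the root is at most $\mathrm{av}F_b^2\cdot(\mathrm{av}_{b,b'}G_{bb'}^2)^{1/2}$. The diagonal terms have bounded expectation. For $b\ne b'$,
$$
\mathbb EG_{bb'}^2=\mathbb E\{\exp(v^{\perp\top}\Lambda v'^\perp/q)-1\}^2\to0,
$$
where $v,v'$ are independent code roots. The limit holds because the exponent has second moment $O(1/q)$ and bounded exponential moments. This proves (C.4).

**Step 3: replacing $s_b$ by $\hat s_b$.** Condition on $\mathcal G$ and on the latent vectors and side information of the roots. Let $\mathbb P_0$ make the counts of the roots independent Poisson variables with means $\nu w_{ab}$. Let $\mathsf L(s)$ be the likelihood ratio for the means $\nu w_{ab}\exp(s_a^\top s_b/\sqrt q)$. Then $\mathbb E_0\mathsf L(s)\mathsf L(s')=e^{\Xi(s,s')}$, where
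$$
\Xi(s,s')=\nu\sum_{a,b}w_{ab}\big(e^{s_a^\top s_b/\sqrt q}-1\big)\big(e^{s_a^\top s'_b/\sqrt q}-1\big).
$$
By Taylor expansion and (C.2)–(C.4), each of $\Xi(s^1,s^2)$, $\Xi(s^1,\hat s)$ and $\Xi(\hat s,\hat s)$ equals $\ell_*\sum_as_a^\top Qs_a+o_P(1)$. Also $\Xi(s^1,s^1)=O_P(1)$.

Let $\langle\cdot\rangle$ denote posterior expectation, and let $1_\tau(s)$ indicate $\Xi(s,s)\le\tau$. We have
$$
\mathbb E_0\big\langle1_\tau(s)\{\mathsf L(s)-\mathsf L(\hat s)\}\big\rangle^2
=\big\langle1_\tau(s^1)1_\tau(s^2)\{e^{\Xi(s^1,s^2)}-2e^{\Xi(s^1,\hat s)}+e^{\Xi(\hat s,\hat s)}\}\big\rangle .
$$
On the event $\Xi(\hat s,\hat s)\le\tau$, all exponents are at most $\tau$, by Cauchy–Schwarz. The right side therefore tends to zero in probability. The discarded posterior mass is small for large $\tau$. So, at a total variation cost of $o(1)$, we may generate the counts of the roots with $\hat s_b$ in place of $s_b$.

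**Step 4: passing to a Gaussian experiment.** The roots are now i.i.d. given $\mathcal G$. For each root, the counts form a natural exponential family with parameter $t=s_a$ and statistic $h=q^{-1/2}\sum_b(X_{ab}-\nu w_{ab})\hat s_b$. By (C.3) and (C.4), its cumulant function is $\Psi(t)=\ell_*t^\top Qt/2+o_P(1)$, uniformly on compact sets.

The Bayes risk is within $o_P(1)$ of that for the observation $N(\ell_*Qt,\ell_*Q)$. To see this, restrict the tight prior $\Pi$ of $t$ to a large ball, and write the risk as
$$
\mathbb E_0\inf_{\text{decision}}\int\text{loss}\cdot e^{t^\top h-\Psi(t)}\,d\Pi .
$$
Replace $\Psi$ by its quadratic approximation. The resulting function of $h$ is locally Lipschitz and grows at most exponentially, uniformly in $\Pi$. Under $\mathbb P_0$, the moment generating function of $h$ approaches that of $N(0,\ell_*Q)$, so the two expectations agree asymptotically. The same argument shows that the Gaussian risk is uniformly continuous in the information matrix.

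Now also reveal $x'$, the component of the root's latent vector orthogonal to $\mathcal U'$. The Gaussian experiment then depends only on the restriction of $\ell_*Q$ to $\mathcal U'$. By hypothesis, its risk is at least the risk given $(o,\,x',\,\Gamma x+\Gamma^{1/2}Z)$, minus $o_P(1)$.

In this last experiment, $x'$ is of no use. For a patient, condition on the Gaussian observation and on $Y$. Since $\omega\in\mathcal U'$, the law of $x'$ does not depend on $Y$. Since $\Sigma c\in\mathcal U'$, the vector $x'$ is independent of $c^\top x$. For a code, the same holds with $\mathcal C(\Gamma)$ in place of $\Sigma$. The risk is therefore $\varrho$, which proves the claim for one root.

For $k$ roots, the unknowns are independent given all observations. The average loss is within a term of mean square $C/k$ of the average posterior expected loss. The latter is at least the average of the posterior Bayes risks. These risks are bounded and i.i.d. given $\mathcal G$, with mean at least $\varrho-o_P(1)$. ∎

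**From roots to the cohort.** Let $\mathcal G$ contain the cohort data, the revealed coordinates and any $o(p)$ pins. Suppose that the hypothesis of Lemma C.1 holds for such $\sigma$-fields.

Sample $k$ vertices uniformly from the side of the roots. With high probability they are distinct and unpinned. Replace them in the cohort by independent copies, keeping the indices in the case of codes. The new cohort has the original law, and the sampled originals are roots for it. The original observations can be recovered from the new cohort and the roots.

Lemma C.1 thus bounds the average loss on the sample. That average is within $O_P(k^{-1/2})$ of the average over the whole side. Letting $k\to\infty$, the average loss over the whole side is at least $\varrho-o_P(1)$.

Apply this to truncated squared error and the estimates $c^\top\hat s$, and let the truncation level grow. With averages and $Q$ now taken over this side,
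$$
c^\top Qc=\mathbb E[\mathrm{av}(c^\top s)^2\mid\mathcal G]-\mathbb E[\mathrm{av}(c^\top s-c^\top\hat s)^2\mid\mathcal G].
$$
By the law of large numbers in $L^1$, the first term is $c^\top Sc+o_P(1)$ for patients and $|c|^2+o_P(1)$ for codes. A finite net of $\mathcal U$ then gives, on $\mathcal U$,
$$
Q\preceq\mathcal A(\Gamma)+o_P(1)I\ \text{ for patients},\qquad Q\preceq I-\mathcal C(\Gamma)+o_P(1)I\ \text{ for codes}.\tag{C.5}
$$

**The induction.** Put $\overline H_t=\ell'\mathcal A(\overline\Gamma_t)$. Consider the list
$$
\overline\Gamma_t,\ \overline H_{t-1},\ \overline\Gamma_{t-1},\ \dots,\ \overline H_0,\ \overline\Gamma_0,
$$
used alternately for patient and code roots. Start from $\mathcal U_0=\mathrm{span}(c)$. Let $\mathcal U_{i+1}$ be the smallest subspace satisfying (C.1) for $\mathcal U_i$ and the $i$th matrix of the list, counting from zero. Let $\mathcal D$ be spanned by these subspaces and $\mu$. Its dimension is bounded in terms of $t$.

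The hypothesis of Lemma C.1 holds for the last matrix, $\overline\Gamma_0=\ell I$, by Jensen's inequality. Moving backwards through the list, (C.5) supplies the hypothesis for each preceding matrix. Each step adds only $o(p)$ pins. At the first matrix, apply the lemma to the new unlabeled patient. This proves the first assertion of Theorem 1.

**Short summaries.** Take $\Gamma=\ell R^2$ and $\mathcal U=\mathrm{span}(c)$, and choose $\mathcal U'$ by (C.1). Let $\mathcal D$ contain $\mathcal U$, $\mathcal U'$, $\Delta\mathcal U'$ and $\mu$. Let $\mathcal G$ contain the summary, all $v_j^\perp$ and the pins.

For a unit vector $c'\in\mathcal U'$, put $u_j=c'^\top\Delta^{1/2}Z_j$. On the unpinned codes, these are i.i.d. centered normals of variance at most one. They are independent of the revealed data. The summary has conditional mutual information $o(p)$ with them.

A law with mean vector $m$ has Kullback–Leibler divergence at least $|m|^2/2$ from this Gaussian law. Hence $\mathrm{av}\,\mathbb E[u_j\mid\mathcal G]^2=o_P(1)$, the pinned codes being negligible. So $Q\preceq R^2+o_P(1)I$ on $\mathcal U'$, and Lemma C.1 completes the proof. ∎

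## Appendix D. Proof of Lemma 1

**Step 1: a rank-one formula.** Let $u=S^{-1}\mu/\sqrt r$. Then $u^\top\xi$ is the variable $\zeta$ of Section 3. The remainder $\xi-Su\,\zeta$ is Gaussian and independent of $(\zeta,Y)$.

Put $M_0=(S^{-1}+\Gamma)^{-1}$, and define $z$ by $1+z=1/(u^\top M_0u)$. The conditional law of $(\xi,h)$ given $\zeta$ is the same as under the prior $N(0,S)$. So $h$ amounts to observing $\zeta$ at signal-to-noise ratio $z$. Gaussian regression on $\zeta$ shows that $\mathcal M=S-\mathcal A(\Gamma)$ equals $M_0-(1+z)D(z)M_0uu^\top M_0$.

Put $\phi=1/m_\zeta(z)$ and $\kappa=\phi D(z)\ge0$. The Sherman–Morrison formula gives
$$
\mathcal M^{-1}=S^{-1}+\Gamma+\kappa uu^\top,\qquad u^\top\mathcal Mu=1/\phi.\tag{D.1}
$$

**Step 2: bounds at a fixed point.** Let $\Gamma=\mathcal T(\Gamma)$. Write
$$
A=S-\mathcal M,\qquad \mathcal C=\mathcal C(\ell'A),\qquad G=\sqrt{\ell\ell'}\,\mathcal C,\qquad F=\mathcal M^{1/2}G\mathcal M^{1/2}.
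$$
The definition of $\mathcal C$ and $\Delta\preceq I$ give $\mathcal C(\ell'A)\mathcal C\preceq\mathcal C-\mathcal C^2$. Hence
$$
GAG\preceq\ell\,\mathcal C(I-\mathcal C)\preceq\|\Delta\|\,\Gamma.\tag{D.2}
$$
Since $(S-\mathcal M)S^{-1}(S-\mathcal M)\succeq0$, we also have $A\succeq\mathcal M-\mathcal MS^{-1}\mathcal M\succeq\mathcal M\Gamma\mathcal M$. Thus $(G\mathcal M)\Gamma(G\mathcal M)^\top\preceq\|\Delta\|\Gamma$.

If $R\succeq\rho I$, then $\Gamma\succeq\ell\rho^2I$, and so $G\mathcal M$ has spectral radius at most $\sqrt{1-\rho^2}$. As $F\succeq0$ is similar to $G\mathcal M$, we get $\|F\|<1$. In the other case of the lemma, $\|F\|\le\sqrt{\ell\ell'}\|S\|<1$ directly.

Next, $S^{-1}+GSG\succeq2G$. Together with (D.1) and (D.2), this gives $\mathcal M^{-1}\succeq2G-G\mathcal MG+\kappa uu^\top$. With $\tilde u=\mathcal M^{1/2}u$, the inequality reads $(I-F)^2\succeq\kappa\tilde u\tilde u^\top$. Therefore $\kappa\tilde u^\top(I-F)^{-2}\tilde u\le1$.

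Let $\mathsf P$ be the spectral probability measure of $F$ at $\tilde u/|\tilde u|$, and put $\sigma=\sqrt{D(z)}$. Since $\kappa|\tilde u|^2=\sigma^2$, Cauchy–Schwarz yields
$$
\sigma\int\frac{d\mathsf P(y)}{1-y}\le1.\tag{D.3}
$$

**Step 3: uniqueness.** Let $\Gamma_1\preceq\Gamma_2$ be fixed points, so that $z_1\le z_2$ and $\phi_1\le\phi_2$. The resolvent identity gives
$$
\Gamma_2-\Gamma_1=G_1(\mathcal M_1-\mathcal M_2)G_2,\qquad 
\mathcal M_1-\mathcal M_2=\mathcal M_1\{\Gamma_2-\Gamma_1+(\kappa_2-\kappa_1)uu^\top\}\mathcal M_2 .
$$
Iterating, and using $\|F_i\|<1$, we obtain
$$
\mathcal M_1-\mathcal M_2=(\kappa_2-\kappa_1)\sum_{k\ge0}(\mathcal M_1G_1)^k\mathcal M_1uu^\top\mathcal M_2(G_2\mathcal M_2)^k.\tag{D.4}
$$
It suffices to show that $\kappa_1=\kappa_2$, and we may assume $\sigma_1+\sigma_2>0$. Evaluating (D.4) at $u$ gives
$$
\phi_2-\phi_1=(\kappa_2-\kappa_1)\iint\frac{d\mathsf P_1(y)\,d\mathsf P_2(y')}{1-yy'} .
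$$
The integrand is increasing and concave in $1/(1-y)$, and likewise in $1/(1-y')$. By Jensen's inequality and (D.3), the integral is at most $1/(\sigma_1+\sigma_2-\sigma_1\sigma_2)$. Since $\kappa_i=\sigma_i^2\phi_i$, it follows that
$$
(\sigma_1+\sigma_2-\sigma_1\sigma_2)(\phi_2-\phi_1)\le\sigma_2^2\phi_2-\sigma_1^2\phi_1 .
$$
Rearranging and dividing by $\sigma_1+\sigma_2$ gives $\phi_2(1-\sigma_2)\le\phi_1(1-\sigma_1)$. But
$$
\phi(1-\sigma)=\frac{1+z}{1+\sqrt{D(z)}},
$$
which is strictly increasing by (U). Hence $z_1=z_2$ and $\kappa_1=\kappa_2$. Every fixed point lies between the limits of $\underline\Gamma_t$ and $\overline\Gamma_t$, so the fixed point is unique.

**Step 4: uniformity.** Formula (D.1) defines $\mathcal T$ on any real Hilbert space, and Steps 2 and 3 remain valid there.

Suppose that the convergence is not uniform. By monotonicity, there are instances $i=1,2,\dots$ and unit vectors $c_i$ such that $c_i^\top(\overline\Gamma_t-\underline\Gamma_t)c_i\ge\varepsilon$ for all $t\le i$. Take the ultraproduct of the spaces, operators and vectors. This respects order, inner products, sums, products and continuous functional calculus. It yields a single instance with $c^\top(\overline\Gamma_t-\underline\Gamma_t)c\ge\varepsilon$ for every $t$.

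The two monotone sequences converge strongly, and $\mathcal T$ is strongly continuous on bounded sets. Their limits are distinct ordered fixed points, which contradicts Step 3.

**Step 5: balanced classes.** Let $m(x)$ be the minimum mean squared error of a symmetric sign at signal-to-noise ratio $x$. A change of measure gives $m(x)=e^{-x/2}\mathbb E\,\mathrm{sech}(\sqrt xZ)$.

Let $V$ have the hyperbolic secant law. Its characteristic function is $\mathrm{sech}$, and its second and fourth moments are $1$ and $5$. Then $m(x)=\mathbb Ee^{-x\Theta}$, where $\Theta=(1+V^2)/2$ has $\mathbb E\Theta=1$ and $\mathbb E\Theta^2=2$.

Put $\varphi_1(t)=\mathbb E(\Theta-t)_+$ and $\varphi_2(t)=\frac12\mathbb E(\Theta-t)_+^2$. Taylor's formula gives $m(x)=1-x+x^2\int_0^\infty e^{-xt}\varphi_1(t)\,dt$. Using $\varphi_2'=-\varphi_1$ and $\varphi_2(0)=1$, integration by parts yields
$$
D_0(x):=1-(1+x)m(x)=x^3\int_0^\infty e^{-xt}\{\varphi_2(t)-\varphi_1(t)\}\,dt .
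$$
For $t\le1/2$, we have $\varphi_2-\varphi_1=t^2/2$. For $t>1/2$, the product formula for $\cosh$ shows that $\Theta$ has density
$$
(2t-1)^{-1/2}\prod_{k\ge1}\Big\{1+\frac{2t-1}{(2k-1)^2}\Big\}^{-1},
$$
which is log-convex. The function $\varphi_2$ is a mixture of translates of this density, so it is log-convex on that range. Hence $\varphi_2/\varphi_1$ is nondecreasing there, and $\varphi_2\ge\varphi_1$ everywhere. So $D_0(x)/x^3$ is positive and decreasing, which gives
$$
xD_0'\le3D_0.\tag{D.5}
$$

We next show that, for $x>0$,
$$
\sqrt{D_0}<2x/(3+x).\tag{D.6}
$$
This is clear for $x\ge3$. For $x<3$, it is equivalent to $m(x)>3(3-x)/(3+x)^2$. Since $\mathrm{sech}\,y\ge e^{-y^2/2}$, we have $m(x)\ge e^{-x/2}(1+x)^{-1/2}$. The logarithm of the ratio of this bound to $3(3-x)/(3+x)^2$ vanishes at zero. Its derivative is
$$
\frac{x^3+7x}{2(1+x)(9-x^2)}>0 .
$$
This proves (D.6). Combining (D.5) and (D.6),
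$$
(1+x)D_0'\le2D_0+D_0(3+x)/x<2D_0+2\sqrt{D_0}.
$$
The same strict inequality holds for $D_\alpha=\alpha+(1-\alpha)D_0$, since $D_\alpha\ge D_0$.

Finally, put $d=1+(1-r)z$, $x=rz/d$ and $\theta=r/d\le1$. Conditioning on the label gives
$$
m_\zeta(z)=\frac{1-r}d+\frac r{d^2}(1-\alpha)m(x).
$$
Since $1+z=d(1+x)$, this says that $D(z)=\theta D_\alpha(x)$. The factor $\theta$ decreases in $z$, and $(1+z)\,dx/dz=\theta(1+x)$. Thus, for $z>0$,
$$
(1+z)D'(z)\le\theta^2(1+x)D_\alpha'(x)<2\theta^2\big(D_\alpha+\sqrt{D_\alpha}\big)\le2D+2\sqrt D .
$$
This says that the function in (U) has a negative derivative. ∎

## Appendix E. Proofs of Theorem 3 and the Corollaries

**Theorem 3.** The maps $\mathrm{Err}$ and $\mathrm{MSE}$ are continuous in $\Gamma$, uniformly in $q$. Combine Theorems 1 and 2 with Lemma 1. Then let $t,T\to\infty$ and $\varepsilon\to0$. ∎

**Corollary 1.** By (D.1), $\mathcal A(\Gamma)\succeq S-(S^{-1}+\Gamma)^{-1}$. So $\mathcal A(\underline\Gamma_0)$ is uniformly positive definite. The same is true of $\Delta$, and therefore of $\underline\Gamma_1-\underline\Gamma_0$.

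Passing from $\underline\Gamma_0$ to $\underline\Gamma_1$ thus raises $\chi=\mu^\top(\Lambda+\Gamma^{-1})^{-1}\mu$ by at least a positive constant. The error is continuous and strictly decreasing in $\chi>0$. Compare the second assertion of Theorem 1 with Theorem 2 at $T=1$. ∎

**Corollary 2.** Consider (2) with $\mu=0$ and $R=\rho I$. In the eigenbasis of $\Lambda$, it is the scalar iteration associated with (5). That map is increasing, concave and positive at zero. Both monotone sequences therefore converge to $\ell b(\lambda)$. By Dini's theorem, the convergence is uniform on compact intervals of $\lambda>0$.

Restoring $\mu$ changes each fixed iterate, and its $\mathrm{MSE}$ matrix, by a matrix of bounded rank and norm. Normalized traces change by $o(1)$. The lower bounds in Appendix C use one prior for all directions $c$, and both theorems hold for arbitrary sequences of directions. Averaging over a basis proves (i).

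For (ii), first suppose that $\ell\ell'\|S\|^2<1$, where $\|S\|=1+\psi^2/4$. At $R=0$ and $\alpha=0$, zero is a fixed point. Lemma 1 then gives $\overline\Gamma_t\to0$ uniformly in $q$. For fixed $t$, the matrix $\overline\Gamma_t$ is continuous in $\rho$, uniformly in $q$. Theorem 1 now shows that the error tends to $1/2$ as $\rho\downarrow0$.

For the other case, the inequality $\mathcal A(\Gamma)\succeq S-(S^{-1}+\Gamma)^{-1}$ and monotonicity compare $\underline\Gamma_t$ with the scalar iteration at the eigenvalues of $S$. Together with (5), this gives
$$
\Gamma_*\succeq\ell\,b(S),\qquad b(\lambda)\ge\frac{\ell\ell'\lambda^2-1}{\ell\lambda(1+\ell'\lambda)}.\tag{E.1}
$$
The vector $\mu$ is an eigenvector of $S$ with eigenvalue $1+\psi^2/4$. Above the threshold, (E.1) bounds $\chi$ below by a positive constant that does not depend on $\rho$. Theorem 3 completes the proof. ∎
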